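# Bandwidth Lower Bounds for Lag-Adaptive Joint Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed online learning for joint regret, where agents on a graph of diameter $D$ exchange $b$-bit messages. Van der Hoeven, Hadiji and van Erven gave an algorithm whose regret scales with the delays that actually occur within the best of several candidate partitions of the graph. In dimension $d$ it needs about $dD$ bits per message, and their lower bounds leave open whether a protocol that aggregates gradients could use fewer. We show that none can. On a 4-regular graph with $4D$ nodes, with activations for which no gradient would ever be missing under unlimited bandwidth, every protocol has regret $\Omega(\sqrt{DT\min\{1,d/b\}})$. A matching algorithm gives the rate $\tilde\Theta(\sqrt{(\lambda+dD/b)T})$ when fewer than $\lambda$ gradients are missing per round and $b=\tilde\Omega(d)$. For a single common comparator we find a second obstacle, double counting. Regret $\tilde O(\sqrt{\lambda T})$, free of the diameter, takes $\tilde\Theta(d)$ bits with randomization and $\tilde\Theta(\lambda d)$ bits without.

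## 1 Introduction

We consider the distributed online learning problem of van der Hoeven, Hadiji and van Erven (2022), henceforth HHE. Agents sit at the nodes of a graph $\mathcal G$ of diameter $D$. In each of $T$ rounds, one agent $I_t$ predicts $w_t\in\mathbb R^d$ and observes a subgradient $g_t$ of a convex loss $\ell_t$ at $w_t$. Every agent then sends $b$ bits to its neighbors. The joint regret on a subgraph $\mathcal F$ is
$$\mathcal R_{\mathcal F}(u)=\sum_{t:I_t\in\mathcal F}\big(\ell_t(w_t)-\ell_t(u)\big).$$

Information crosses one edge per round. So even with unlimited bandwidth, the active agent misses the gradients of some set $\gamma(t)$ of earlier rounds. Their effect is measured by the *lag*
$$\Lambda=\sum_t\Big(\|g_t\|^2+2\|g_t\|\sum_{s\in\gamma(t)}\|g_s\|\Big).$$
We call $I_1,\dots,I_T$ the *schedule* and $\lambda=1+\max_t|\gamma(t)|$ its *concurrency*. For gradients of norm at most one, $\Lambda\le2\lambda T$. The concurrency is at most $D$ and can be as small as $1$.

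Let $\mathcal Q$ be a collection of subgraphs. A *$\mathcal Q$-partition* consists of disjoint $\mathcal F_1,\dots,\mathcal F_r\in\mathcal Q$ that together contain all active agents. Let $T_j$ count the rounds with $I_t\in\mathcal F_j$. The main theorem of HHE states that, for all $\mathcal Q$-partitions and comparators at once,
$$\sum_j\mathcal R_{\mathcal F_j}(u_j)=\tilde O\Big(\sum_j\|u_j\|\Big(\sqrt{\Lambda(\mathcal F_j)}+2^{-b/(dD)}T_j\Big)\Big),\tag{1}$$
up to lower-order terms. Once $b\ge dD\log_2T$, the lag governs the regret.

The factor $D$ in this bandwidth looks like an artifact of forwarding each gradient separately. The lower bounds of HHE assume that each gradient is encoded in $\lfloor b/D\rfloor$ bits, and they suggest that more selective communication could do better. Suppose, for example, that the activations run around a ring at one node per round. No gradient is missing, yet about $D$ gradients cross the same edge in the same round. Passing on their sum would take only $\tilde O(d)$ bits.

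Our main result is that no protocol can remove the factor $D$ from (1). For learning a two-cell partition whose cells have concurrency at most $\lambda$, the minimax regret over graphs of diameter $D$ is
$$\tilde\Theta\Big(\sqrt{\big(\lambda+dD/b\big)T}\Big)\qquad\text{for }b=\tilde\Omega(d)\text{ and }T\ge D^3.\tag{2}$$
Taking $\lambda=1$ shows that (1) needs $\tilde\Omega(dD)$ bits. The upper bound in (2) also improves on the stochastic encoding of HHE, in which $dD/b$ multiplies the delay term instead of adding to it.

With one comparator common to all agents, summing gradients does help. It meets a different obstacle: a node that receives two sums cannot tell how much they overlap. The table gives the bandwidth that is necessary and sufficient for regret $\tilde O(\sqrt{\lambda T})$. It assumes $\lambda\le D^{1/4}$, with $d$, $|\mathcal Q|$ and $T\ge D^3$ polynomial in $D$.

| Comparators | Protocols | Bits per message |
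|---|---|---|
| unknown two-cell partition | randomized | $\tilde\Theta(dD/\lambda)$ |
| common | randomized | $\tilde\Theta(d)$ |
| common | deterministic | $\tilde\Theta(\lambda d)$ |

In fixed dimension the last threshold is abrupt. Regret $O(\sqrt{\lambda T})$ is possible with $O(\lambda\log T)$ bits. With a small constant times $\lambda$ bits the regret is $\Omega(\sqrt{DT})$, as if the schedule had the largest possible delays.

**Approach and Organization of the Paper.** Both lower bounds move the activations exactly as fast as messages travel, so information that falls one round behind cannot catch up. In Section 2 we fill this moving front with the states of many candidate partitions. In Section 3 we make it merge overlapping sets of gradients, and we align the errors of successive merges along a direction that the active agents never learn. The proofs are in the appendices.

### 1.1 Related Work

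**Decentralized Online Convex Optimization.** The closest work is HHE. Hsieh et al. (2022) prove lag bounds without bit limits. The $\sqrt{\lambda T}$ cost of delay goes back to Weinberger and Ordentlich (2002). Recent results on compressed communication (Yang et al., 2026a,b) concern a setting in which every agent receives a loss in every round, so there is no schedule to adapt to. We know of no earlier lower bound on the bandwidth that unrestricted protocols need for lag-dependent guarantees.

**Communication and Memory Limits.** Shamir (2014) and Mayekar and Tyagi (2020) limit the number of bits per gradient. Peng and Zhang (2023) and Peng and Rubinstein (2023) prove memory lower bounds for experts against adaptive adversaries. Our moving front acts as a memory-limited learner, except that it periodically regains the whole history. Centering gradients by their conditional means follows Abernethy et al. (2009). Subsampling feedback comes from label-efficient prediction (Cesa-Bianchi et al., 2005), and Ryabchenko et al. (2025) use it to track few delayed rounds.

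**Aggregation with Duplicates.** Double counting is a known obstacle to multi-path aggregation (Nath et al., 2004), and counting distinct elements in small space requires randomization (Alon et al., 1999). Gradient coding (Tandon et al., 2017) recovers a sum from overlapping sets that the designer chooses. A regret lower bound needs more than an approximation error, because the errors must accumulate coherently. Our summaries resemble the pruned logs of Wuu and Bernstein (1984).

### 1.2 Further Assumptions and Notation

Norms are Euclidean, $\mathbb B$ is the unit ball, $\|g_t\|\le1$ and $T\ge2$. Predictions and comparators lie in $\mathbb B$. The lower bounds use only that predictions are bounded, so they also apply to unconstrained algorithms. The notation $\tilde O$ hides logarithms of $d$, $D$, $T$ and $|\mathcal Q|$. Information is measured in bits.

The graph $\mathcal G$ and all members of $\mathcal Q$ are connected and have diameter at most $D$. With $\rho_{\mathcal F}$ the distance in $\mathcal F$, define for $I_t\in\mathcal F$
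$$\gamma_{\mathcal F}(t)=\{s<t:\ I_s\in\mathcal F,\ \rho_{\mathcal F}(I_s,I_t)>t-s\}.$$
These sets define $\Lambda(\mathcal F)$ and $\lambda(\mathcal F)$, and they do not depend on the protocol. We drop $\mathcal F$ from the notation when $\mathcal F=\mathcal G$.

**Protocols.** Agents know $\mathcal G$, $\mathcal Q$ and $T$, and have unlimited memory and computation. A message is any element of $\{0,1\}^b$ and can be used in the next round. Like HHE, we do not charge for metadata about the schedule: $I_t$ is announced to everyone at the start of round $t$. This strengthens the lower bounds, which also allow a different message for each neighbor and, in the randomized case, a shared seed. Our algorithms use one broadcast message and private coins.

**The Adversary.** The schedule is fixed in advance. The loss of round $t$ may depend on $w_1,\dots,w_t$. Against a deterministic protocol, the losses can be fixed in advance too.

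## 2 Learning a $\mathcal Q$-Partition

We begin with the upper bound. Instead of shortening every gradient to $b/D$ bits, we forward a random subset of the gradients, using $\kappa=5d+\lceil\log_2(T+1)\rceil$ bits for each.

**Theorem 1 (Regret Bound with Subsampling).** *Let $b\ge\kappa\lceil2\log_2T\rceil$ and $L=\ln(2|\mathcal Q|DT)$. There is a randomized protocol such that, for every schedule, every $\mathcal Q$-partition and all $u_j\in\mathbb B$,*
$$\mathbb E\sum_j\mathcal R_{\mathcal F_j}(u_j)=O\bigg(\sum_j\Big[\sqrt{\Big(\lambda(\mathcal F_j)+\frac{\kappa D}b\Big)T_jL}+\Big(1+\frac{\kappa D}b\Big)DL\Big]\bigg).$$

The term $dD/b$ is unavoidable, even when the schedule is known and no gradient is missing.

**Theorem 2 (Lower Bound I: Learning a Partition).** *Let $K\le D$ be powers of two, with $2\le D\le T$. There are a 4-regular graph with $4D$ nodes and diameter $D$, a collection $\mathcal Q$ of $2K$ subgraphs of diameter $D$, and a schedule with $\lambda=1$ and $\lambda(\mathcal F)=1$ for all $\mathcal F\in\mathcal Q$, such that the following holds. For every randomized protocol with $b\le dK/12$, there are an adversary using linear losses, a $\mathcal Q$-partition $\{\mathcal F^+,\mathcal F^-\}$ and a unit vector $u$ with*
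$$\mathbb E\big[\mathcal R_{\mathcal F^+}(u)+\mathcal R_{\mathcal F^-}(-u)\big]\ge\frac1{26}\sqrt{\frac{DT}K}.$$
*For $K=1$ all active agents lie in $\mathcal F^+$, so the left side is $\mathbb E\,\mathcal R(u)$.*

If $b\le dD/12$, the smallest admissible $K$ gives the bound
$$\frac1{26}\sqrt{DT\min\Big\{1,\frac d{24b}\Big\}}.$$
On the same instance, (1) gives $\tilde O(\sqrt T)$ with $dD\log_2T$ bits. The standard delay construction on a path of length about $\lambda$ gives a further lower bound of $\Omega(\sqrt{\lambda T})$ at any bandwidth. Together with Theorem 1, this proves (2).

The graph in Theorem 2 is a ring in which every node is doubled. The rounds cycle through $K$ types, and each type has a hidden direction that is redrawn every $D$ rounds. The front carries only $4b$ bits, so it cannot remember most of these directions. In each round the adversary plays the part of the hidden direction that the prediction fails to anticipate. The learner gains nothing in expectation, while each type accumulates a drift. The candidate partitions come from the rows of a Hadamard matrix, which ensures that one of them profits from these drifts.

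## 3 A Common Comparator

For a common comparator, dual averaging needs only the sum of the available gradients. To avoid double counting, a node sends its sum together with a list of the gradients that few later active agents are known to have seen. A list of length $4\lambda$ is enough on every graph.

**Theorem 3 (Regret Bound with Summaries).** *For every graph and every $\lambda\le T$, there are protocols with the following guarantees for all $u\in\mathbb B$ and all schedules of concurrency at most $\lambda$.*

1. *A deterministic protocol with $b=O(\lambda d\log(dT))$ has $\mathcal R(u)\le\sqrt{2\lambda T}+2$.*
2. *A randomized protocol with $b=O(d\log T\log(dT))$ has $\mathbb E\,\mathcal R(u)\le\sqrt{3\lambda T}+6$.*

Neither the regret nor the bandwidth depends on $D$. These protocols use the announced schedule only to look up where a listed gradient originated. They can do without it by attaching a node identifier to each listed gradient.

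Theorem 2 with $K=1$ shows that $\Omega(d)$ bits are necessary in part 2. The next result shows that the extra factor $\lambda$ in part 1 is necessary too.

**Theorem 4 (Lower Bound II: Deterministic Protocols).** *For all $m,n\ge1$ there is a graph of diameter $D\in[n(m+3),2n(m+3)]$ with the following property. For every $T\ge2D$ and every deterministic protocol, there are a schedule of concurrency at most $m+1$, linear losses and a unit vector $u$ such that*

1. *$\mathcal R(u)\ge\sqrt{DT}/600$ if $m\ge1200\,b$;*
2. *$\mathcal R(u)\ge\sqrt{DT}/(70m)$ if $m\ge128\lceil b/d\rceil$.*

Part 1 holds already for $d=1$. Letting $n$ grow in part 2 shows that a diameter-free guarantee needs $\Omega(\lambda d)$ bits. Together, the two parts imply that deterministic regret $\tilde O(\sqrt\Lambda)$ on all graphs requires $b=\tilde\Omega(D+dD^{1/3})$.

The core of the proof is a statement about a single merge. A *cover* is a family of at most three nonempty subsets of $[m]$ whose union is $[m]$. For $x\in\mathbb B^m$, write $x_A=(x_i)_{i\in A}$.

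**Lemma 5 (Hidden Drift).** *Consider either of these cases:*

1. *$m\ge1200\,b$, $\sigma$ is uniform on $\{\pm e_1\}$, and $\alpha=m/20$;*
2. *$m\ge128\lceil b/d\rceil$, $\sigma$ is uniform on $\mathcal C=\{\pm d^{-1/2}\}^d$, and $\alpha=2/5$.*

*For all maps $M_A:\mathbb B^A\to\{0,1\}^b$, $A\subseteq[m]$, there are a cover $\mathcal A$ and inputs $x^\sigma\in\mathbb B^m$ such that $M_A(x^\sigma_A)$ does not depend on $\sigma$ for any $A\in\mathcal A$, and*
$$\mathbb E\Big\langle\sigma,\sum_ix_i^\sigma\Big\rangle\ge\alpha.$$

The messages reveal nothing about $\sigma$, so the adversary can reuse $\sigma$ in $n$ consecutive merges. The drift then grows like $n$, whereas the square root of the lag grows like $\sqrt n$.

## 4 Conclusion

The bandwidth $dD$ in the partition guarantee of HHE is optimal up to logarithms among all protocols, and (2) gives the cost of using less. For a common comparator, the diameter can be removed from the bandwidth. Deterministic protocols then pay for the concurrency instead.

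Our hard schedules move at exactly the speed of messages. The lower bounds concern guarantees that exploit small delays, and they do not show that $dD$ bits are needed for the worst-case rate $\sqrt{DT}$. The graph in Theorem 4 has $2^{O(D)}$ nodes, and we do not know whether much smaller graphs suffice. For deterministic regret $\tilde O(\sqrt\Lambda)$ with a common comparator, we have determined the bandwidth in fixed dimension, but a gap between $D+dD^{1/3}$ and $dD$ remains in general. Finally, our randomized upper bounds assume that the schedule does not react to the agents' coins.

## References

- J. Abernethy, A. Agarwal, P. Bartlett and A. Rakhlin. A stochastic view of optimal regret through minimax duality. *COLT*, 2009.
- N. Alon, Y. Matias and M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.
- N. Cesa-Bianchi, G. Lugosi and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory*, 2005.
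- A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.
- D. van der Hoeven, H. Hadiji and T. van Erven. Distributed online learning for joint regret with communication constraints. *ALT*, 2022. arXiv:2102.07521.
- Y.-G. Hsieh, F. Iutzeler, J. Malick and P. Mertikopoulos. Multi-agent online optimization with delays: asynchronicity, adaptivity, and optimism. *JMLR*, 2022.
- P. Mayekar and H. Tyagi. RATQ: a universal fixed-length quantizer for stochastic optimization. *AISTATS*, 2020.
- P. B. Miltersen, N. Nisan, S. Safra and A. Wigderson. On data structures and asymmetric communication complexity. *JCSS*, 1998.
- S. Nath, P. Gibbons, S. Seshan and Z. Anderson. Synopsis diffusion for robust aggregation in sensor networks. *SenSys*, 2004.
- B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. *FOCS*, 2023.
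- B. Peng and F. Zhang. Online prediction in sub-linear space. *SODA*, 2023.
- A. Ryabchenko, I. Attias and D. Roy. Capacity-constrained online learning with delays: scheduling frameworks and regret trade-offs. *COLT*, 2025.
- O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.
- R. Tandon, Q. Lei, A. Dimakis and N. Karampatziakis. Gradient coding: avoiding stragglers in distributed learning. *ICML*, 2017.
- M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Trans. Inf. Theory*, 2002.
- G. Wuu and A. Bernstein. Efficient solutions to the replicated log and dictionary problems. *PODC*, 1984.
- S. Yang, W. Yang, W. Jiang and L. Zhang. Distributed online convex optimization with efficient communication: improved algorithm and lower bounds. arXiv:2601.04907, 2026a.
- S. Yang, W. Yang, W. Jiang, Y. Wan and L. Zhang. Optimal regret for communication-efficient decentralized online learning. arXiv:2610.38334, 2026b.

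## A Details of the Upper Bounds

Write $s\prec t$ if $s<t$ and $\rho(I_s,I_t)\le t-s$. This relation is transitive. Let $\Lambda^h$ be the lag with vectors $h_t$ in place of $g_t$. By convexity it suffices to bound the linearized regret, which lies in $[-2T,2T]$. We use the following Chernoff bound:
$$\Pr(Z\ge k)\le2^{-k}\quad\text{if $Z$ is binomial and }\mathbb EZ\le k/6.\tag{3}$$

### A.1 Proof of Theorem 1

We use the guarantee of HHE for exact gradients.

**Proposition 6 (HHE, Appendices B.1 and C, with $\varepsilon=0$ and $\nu=1/|\mathcal Q|$).** *Let $G\ge1$ and $L'=\ln(2|\mathcal Q|GDT)$. There is a deterministic algorithm whose prediction $\tilde w_t\in\mathbb R^d$ is a function of $I_1,\dots,I_t$ and $(h_s)_{s\prec t}$, with the following property. If all $\|h_t\|\le G$, then for every $\mathcal Q$-partition and all $u_j\in\mathbb B$,*
$$\sum_j\sum_{t:I_t\in\mathcal F_j}\langle h_t,\tilde w_t-u_j\rangle=O\Big(\sum_j\Big[\sqrt{\Lambda^h(\mathcal F_j)L'}+GDL'\Big]\Big).$$

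**The protocol.** Following Cutkosky and Orabona (2018), agent $I_t$ plays the projection $w_t$ of $\tilde w_t$ onto $\mathbb B$ and sets $\tilde g_t=g_t+\mathbf 1\{\|\tilde w_t\|>1\}w_t$. Then
$$\langle g_t,w_t-u\rangle\le\langle\tilde g_t,\tilde w_t-u\rangle\qquad\text{for }u\in\mathbb B.$$
Indeed, if $\|\tilde w_t\|>1$, the right side minus the left is $\langle g_t,\tilde w_t-w_t\rangle+\|\tilde w_t\|-\langle w_t,u\rangle\ge0$.

The agent rounds each coordinate of $\tilde g_t$, randomly and without bias, to an adjacent multiple of $d^{-1/2}$. The result $\bar g_t$ has norm at most $3$. The integer vector $\sqrt d\,\bar g_t$ thus has $\ell_1$-norm at most $3d$, and a unary code with signs and separators describes it in $5d$ bits. With its round number, it takes $\kappa$ bits.

Let $k=\lfloor b/\kappa\rfloor$ and $p=\min\{1,k/(6D)\}$. The agent draws $\xi_t\sim\mathrm{Bernoulli}(p)$ and floods $(t,\bar g_t)$ if $\xi_t=1$. We run Proposition 6 on $h_t=\xi_t\bar g_t/p$, with $G=3/p$.

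**Analysis.** First ignore the bit limit. Given the past and $g_t$, the vector $h_t$ has mean $\tilde g_t$. Since the sets $\gamma_{\mathcal F_j}(t)$ are fixed and the $\xi_t$ are independent,
$$\mathbb E\,\Lambda^h(\mathcal F_j)\le9\big(1/p+2\lambda(\mathcal F_j)\big)T_j.$$
Moreover, $1/p\le1+12\kappa D/b$ and $L'=O(L)$. Proposition 6 and Jensen's inequality give the stated bound.

In round $t$, a node forwards only sampled gradients from rounds in $(t-D,t]$. By (3), the probability that some such window contains more than $k$ of them is at most $T2^{-k}\le1/T$. Outside this event the bit limit has no effect. Enforcing it therefore adds at most $4$ to the expected regret. ∎

### A.2 Proof of Theorem 3

Let $S$ be a set of rounds. For $s\in S$, agent $I_s$ obtains a vector $h_s$ in round $s$. Define
$$P(v,t)=\{s\in S:\rho(I_s,v)\le t-s\}.$$
This set is downward closed in $(S,\prec)$. For a downward closed set $P$, let $\partial P$ consist of the elements with fewer than $k$ successors in $P$. The *summary* of $P$ is $\sum_{s\in P}h_s$ together with the list $(s,h_s)_{s\in\partial P}$.

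**Lemma 7.** *Suppose $|\gamma(t)\cap S|<k$ for all $t$. Then $|\partial P|<4k$. Moreover, node $v$ can compute the summary of $P(v,t)$ from those of $P(v',t-1)$, for $v'$ equal or adjacent to $v$, and from $h_t$ if $v=I_t$ and $t\in S$.*

*Proof.* Charge a pair $s<s'$ in $\partial P$ to $s$ if $s\prec s'$, and to $s'$ otherwise. Each element receives at most $k-1$ charges of each kind. Hence $f=|\partial P|$ satisfies $\binom f2\le2f(k-1)$, which gives $f<4k$.

Let $P_0,P_1,\dots$ be the sets $P(v',t-1)$. Their union is $P=P(v,t)\setminus\{t\}$, which we may assume nonempty. For each listed $s$, node $v$ can test whether $s\in P_i$, because it knows $I_s$.

*The sum.* The latest round $t'$ of $P$ is listed. Say $t'\in P_0$. If $s\in P_i\setminus P_0$, then its successors in $P_i$ also lie outside the downward closed set $P_0$. They therefore lie in $\gamma(t')\cap S$, so $s\in\partial P_i$. Thus every term absent from the sum over $P_0$ is listed, and $v$ can add it exactly once.

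*The list.* An element $s$ can belong to $\partial P$ only if it belongs to $\partial P_i$ for every $P_i$ that contains it. Suppose this holds. If $s\prec s'\in P_i$, then $s\in P_i$, so $s\in\partial P_i$, and transitivity gives $s'\in\partial P_i$. All successors of $s$ in $P$ are therefore listed, and $v$ can count them. This determines $\partial P$.

Finally, if $t\in P(v,t)$, then $v$ adds $h_t$ to the sum, lists it, and increases all other successor counts by one. ∎

To prove Theorem 3, round each coordinate of $g_t$ toward zero to a multiple of $1/(dT)$, and call the result $\bar g_t$. This changes the linearized regret by at most $2$. Any sum of rounded gradients can be written in $O(d\log(dT))$ bits.

Every node broadcasts its summary, and the active agent plays $w_t=\Pi_{\mathbb B}(-\eta\sum_{s\prec t}h_s)$, where $h_s=0$ outside $S$. This point is within $\eta\sum_{s\in\gamma(t)}\|h_s\|$ of the undelayed dual averaging iterate. The standard bound for that iterate gives
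$$\sum_t\langle h_t,w_t-u\rangle\le\frac1{2\eta}+\frac\eta2\Lambda^h.$$

For part 1, take $S=[T]$, $h_t=\bar g_t$, $k=\lambda$ and $\eta=(2\lambda T)^{-1/2}$.

For part 2, put each round in $S$ independently with probability $1/\lambda$, and set $h_t=\lambda\bar g_t$ on $S$. Then $h_t$ is conditionally unbiased for $\bar g_t$, and $\mathbb E\Lambda^h\le3\lambda T$. Take $\eta=(3\lambda T)^{-1/2}$ and $k=6+\lceil2\log_2T\rceil$. By (3), the hypothesis of Lemma 7 fails with probability at most $1/T$. This adds at most $4$ to the expected regret. ∎

## B Lower Bounds

### B.1 Overview

Both proofs divide time into epochs. In each epoch the learner's expected linear loss is zero, while the gradients drift along a hidden direction. The first lemma describes what the moving front knows, and the second turns drift into regret.

Suppose each node has an integer *level*, and the levels of adjacent nodes differ by exactly one. Renumber the rounds so that an epoch starts in round $1$, and suppose $I_t$ has level $t$ for $t=1,\dots,t^*$. The *background* in round $t$ consists of the protocol's random seed, everything that happened up to the end of round $0$, and $I_1,\dots,I_t$.

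**Lemma 8.** *Let $v$ have level $t\in[t^*]$. What $v$ knows at the start of round $t$ is a function of the background and of the messages sent to $v$ in round $t-1$ by its neighbors of level $t-1$.*

*Proof.* We claim that messages sent in round $s$ by nodes of level greater than $s$ are functions of the background. Such a node was not active in rounds $1,\dots,s$. Each message it received in a round $s'<s$ came from a node of level at least $s>s'$. The claim follows by induction. Node $v$ was not active in rounds $1,\dots,t-1$, and the claim covers all its incoming messages except those in the statement. ∎

**Lemma 9.** *Let $(\sigma_e)_{e\le J}$ and $(X_e)_{e\le J}$ be bounded martingale difference sequences in a Euclidean space, for a common filtration $(\mathcal H_e)$. If $\|\sigma_e\|=1$ and $\mathbb E[\langle\sigma_e,X_e\rangle\mid\mathcal H_{e-1}]\ge\beta\ge0$, then*
$$\mathbb E\Big\|\sum_eX_e\Big\|\ge\tfrac29\beta\sqrt J.$$

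*Proof.* Let $\delta=1/(4\sqrt J)$ and $U_0=0$. Set $U_e=U_{e-1}+\delta a_e\sigma_e$, where $a_e=\mathbf 1\{\|U_{e-1}\|\le3/4\}$. Then $\|U_J\|\le1$. Also $\mathbb E\|U_e\|^2\le1/16$, so $\Pr(a_e=1)\ge8/9$. By orthogonality of martingale differences,
$$\mathbb E\Big\|\sum_eX_e\Big\|\ge\mathbb E\Big\langle U_J,\sum_eX_e\Big\rangle=\delta\sum_e\mathbb E\big[a_e\langle\sigma_e,X_e\rangle\big]\ge\tfrac89\delta J\beta.\qquad∎$$

### B.2 Proof of Theorem 2

**The instance.** The nodes are $\mathbb Z_{2D}\times\{\pm1\}$. Both nodes at position $x$ are adjacent to both nodes at position $x+1$. The schedule is $I_t=(t\bmod2D,+1)$.

Let $i(x)\in[K]$ be the residue of $x$ modulo $K$, and let $H$ be the $K\times K$ Sylvester–Hadamard matrix. Let $\mathcal Q$ consist of the subgraphs induced by
$$\mathcal F_j^\pm=\{(x,\pm H_{j,i(x)}):x\in\mathbb Z_{2D}\},\qquad j\in[K].$$
Each is a cycle of length $2D$, and $\{\mathcal F_j^+,\mathcal F_j^-\}$ is a partition. In each cell, as in $\mathcal G$, active agents $I_s$ and $I_t$ are at distance at most $|t-s|$. Hence all concurrencies equal $1$. For linear losses,
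$$\mathcal R_{\mathcal F_j^+}(u)+\mathcal R_{\mathcal F_j^-}(-u)=\sum_t\langle g_t,w_t\rangle-\Big\langle u,\sum_tH_{j,i(t)}g_t\Big\rangle.\tag{4}$$

**The adversary.** Use $J=\lfloor T/D\rfloor$ epochs of $D$ rounds, followed by zero gradients. For epoch $e$, draw a matrix $\Theta_e$ whose rows $\theta_1,\dots,\theta_K$ are independent and uniform on $\mathcal C=\{\pm d^{-1/2}\}^d$. These matrices are independent of each other and of the protocol's seed $\omega$. Let $\mathcal H_e$ be generated by $\Theta_1,\dots,\Theta_e$. For $t$ in epoch $e$, define recursively
$$\mu_t=\mathbb E[\theta_{i(t)}\mid w_t,\mathcal H_{e-1}],\qquad g_t=\tfrac12(\theta_{i(t)}-\mu_t).$$
The adversary can compute $g_t$ from its own draws and $w_t$. We have $\|g_t\|\le1$ and
$$\mathbb E[g_t\mid w_t,\mathcal H_{e-1}]=0.\tag{5}$$

**The front forgets.** Fix an epoch and condition on a value of $\Theta_1,\dots,\Theta_{e-1}$. Renumber positions and rounds so that the epoch starts at $1$. Give each node the level one plus the cyclic distance of its position from position $1$. For $t\le D$, the nodes at position $t$ have level $t$, and any neighbors of level $t-1$ are at position $t-1$.

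Consider rounds $a+1,\dots,a+K$, where $a<D$ is a multiple of $K$. Let $M$ consist of the four messages sent from position $a$ to position $a+1$ in round $a$. By Lemma 8 and induction on $i$, what the nodes at position $a+i$ know at the start of round $a+i$ is a function of $(\omega,M,\theta_1,\dots,\theta_{i-1})$. The induction step uses that $g_{a+i}$ is a function of $w_{a+i}$ and $\theta_i$. By independence and the chain rule,
$$\sum_{i=1}^KI(\theta_i;w_{a+i})\le\sum_{i=1}^KI(\theta_i;M\mid\omega,\theta_1,\dots,\theta_{i-1})\le4b.$$
For $\theta$ uniform on $\mathcal C$ and any random variable $W$, independence of the coordinates and Pinsker's inequality give
$$I(\theta;W)\ge\sum_{c=1}^dI(\theta^{(c)};W)\ge\frac d{2\ln2}\,\mathbb E\big\|\mathbb E[\theta\mid W]\big\|^2.$$
Consequently,
$$\sum_{i=1}^K\mathbb E\|\mu_{a+i}\|^2\le\frac{8b\ln2}d\le\frac K2.$$
Since $\mathbb E\langle\theta_{i(t)},g_t\rangle=\frac12(1-\mathbb E\|\mu_t\|^2)$, summing over the epoch gives
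$$\sum_{t\text{ in epoch }e}\mathbb E\big[\langle\theta_{i(t)},g_t\rangle\mid\mathcal H_{e-1}\big]\ge D/4.\tag{6}$$

**From drift to regret.** Let $X_e$ be the $K\times d$ matrix whose row $i$ is the sum of $\mathbb E[g_t\mid\mathcal H_J]$ over the rounds of epoch $e$ with $i(t)=i$. This expectation averages only over $\omega$, so $X_e$ is $\mathcal H_e$-measurable. By (5) and (6), Lemma 9 applies in the Frobenius norm with $\sigma_e=\Theta_e/\sqrt K$ and $\beta=D/(4\sqrt K)$.

Put $X=\sum_eX_e$. Using (5) again and $J\ge T/(2D)$, we get
$$\mathbb E\Big[\sum_t\mathbb E[\langle g_t,w_t\rangle\mid\mathcal H_J]+\|X\|_F\Big]\ge\frac{D\sqrt J}{18\sqrt K}\ge\frac1{26}\sqrt{\frac{DT}K}.$$
Fix $\Theta_1,\dots,\Theta_J$ for which the bracket is at least its mean. This fixes the adversary. Since $\|HX\|_F^2=K\|X\|_F^2$, some row $j$ of $HX$ has norm at least $\|X\|_F$. Let $u$ be a unit vector opposite to that row. Taking the expectation of (4) over $\omega$ proves the theorem. ∎

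### B.3 Proof of Lemma 5

In both cases we find two sets $A,A'$ and inputs on $A\cup A'$. We set all other inputs to zero, which does not change the messages of $A$ and $A'$. The cover consists of the nonempty sets among $A$, $A'$ and $[m]\setminus(A\cup A')$. The message of the third set is constant.

**Case 1.** We identify scalars with multiples of $e_1$. Independently for each $i\in[m]$, let $(y_i,y_i')$ equal $(1,-1)$ with probability $2/5$, and each other element of $\{\pm1\}^2$ with probability $1/5$.

Given $(y,y')$, draw $A$ and $A'$ independently from the same distribution. It includes each $i$ independently, with probability $1/2$ if $(y_i,y_i')=(1,-1)$ and with probability $1$ otherwise.

Each of the four pairs occurs jointly with $i\in A$ with probability $1/5$. So, given $A$, the vectors $y_A$ and $y'_A$ are independent and uniform. The event $E_A=\{M_A(y_A)=M_A(y'_A)\}$ therefore has probability at least $2^{-b}$. By Jensen's inequality,
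$$\Pr(E_A\cap E_{A'})=\mathbb E\big[\Pr(E_A\mid y,y')^2\big]\ge4^{-b}.$$

The variables $Y_i=(y_i-y_i')\mathbf 1\{i\in A\cup A'\}$ are independent and lie in $[-2,2]$. Each has mean $2(\frac25\cdot\frac34-\frac15)=\frac15$. By Hoeffding's inequality,
$$\Pr\Big(\sum_iY_i\le m/10\Big)\le e^{-m/800}<4^{-b}.$$
Hence some outcome satisfies $E_A$, $E_{A'}$ and $\sum_iY_i>m/10$. On $A\cup A'$, set $x^{e_1}=y$ and $x^{-e_1}=y'$. The drift is $\frac12\sum_iY_i>m/20$.

**Case 2.** We use a two-sided version of the chain-rule argument for the augmented index problem (Miltersen et al., 1998). Let $q=64\lceil b/d\rceil$, and identify $2q$ of the indices with $[q]\times\{0,1\}$. Draw their inputs $z_{i,\epsilon}$ independently and uniformly from $\mathcal C$.

Independently, draw $a\in\{0,1\}^q$ and $\tau\in[q]$ uniformly. Let $a'$ agree with $a$ in the first $\tau$ positions and differ from it in all later ones. Put
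$$A=\{(i,a_i):i\in[q]\},\qquad y_i=z_{i,a_i},\qquad W=\Big(M_A(z_A),\sum_iy_i\Big).$$
Define $A'$, $y'$ and $W'$ from $a'$ in the same way.

The entropy of $W$ is at most $b+d\log_2(q+1)\le dq/8$. Let $V=(a,\tau,y_1,\dots,y_{\tau-1})$. Because $\tau$ is independent of $(a,z)$, the chain rule gives $I(y_\tau;W\mid V)\le d/8$. The map $(a,\tau)\mapsto(a',\tau)$ is a bijection, and $y'_i=y_i$ for $i\le\tau$, so the same bound holds for $W'$.

Given $(V,y_\tau)$, the variables $W$ and $W'$ depend on disjoint sets of independent inputs. Therefore
$$I(y_\tau;W,W'\mid V)\le I(y_\tau;W\mid V)+I(y_\tau;W'\mid V)\le d/4.$$
It follows that for some value of $(V,W,W')$, the set $Z\subseteq\mathcal C$ of possible values of $y_\tau$ has at least $2^{3d/4}$ elements. Fix that value. For each $\zeta\in Z$, choose a consistent input with $y_\tau=\zeta$. Its sum over $A\cup A'$ is $v-\zeta$, where
$$v=\sum_iy_i+\sum_iy'_i-\sum_{i<\tau}y_i$$
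is determined by $(V,W,W')$.

Let $x^\sigma$ be the input for a point $\zeta\in Z$ nearest to $-\sigma$, and let $\Delta(\sigma)$ be the Hamming distance between these two points. McDiarmid's inequality gives
$$2^{-d/4}\le\Pr(\Delta=0)\le\exp\big(-2(\mathbb E\Delta)^2/d\big),$$
so $\mathbb E\Delta\le0.3d$. The drift is $\mathbb E\langle\sigma,v-\zeta\rangle=1-2\mathbb E\Delta/d\ge2/5$. ∎

### B.4 Proof of Theorem 4

**The graph.** A *gadget* has a root at level $0$ and the following parts.

- There are $m$ disjoint *lanes*. Each is a path on levels $1,\dots,m$ attached to the root. *Source* $i$ is the node of level $i$ on lane $i$.
- For each nonempty $A\subseteq[m]$, a node $v_A$ at level $m+1$ is adjacent to the ends of the lanes in $A$. It is also adjacent to a node $v'_A$ at level $m+2$.
- A *spare lane* is a path on levels $1,\dots,m+2$ attached to the root.
- For each cover $\mathcal A$, an *exit* at level $m+3$ is adjacent to the end of the spare lane and to the nodes $v'_A$ with $A\in\mathcal A$.

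Start with one gadget and make each exit the root of a fresh gadget, for $n$ generations in total. Levels continue upward from one generation to the next. Each node's distance to the first root equals its level, so $n(m+3)\le D\le2n(m+3)$.

**The schedule.** An epoch starts with $n$ *stages* of $m+3$ rounds, beginning in the first gadget. A stage activates sources $1,\dots,m$, then the last two nodes of the spare lane, and then an exit chosen by the adversary. The next stage uses the gadget rooted at that exit. After stage $n$, the activations walk back to the first root, one edge per round. An epoch thus lasts $2n(m+3)$ rounds. We play $J=\lfloor T/(2n(m+3))\rfloor\ge1$ epochs and then stay at the root. Only sources receive nonzero gradients.

Every round of a stage can hear from the preceding activation of its root. The exit can hear from every round of the stage, because $\mathcal A$ is a cover. By transitivity, only sources of the current stage are ever missing. The concurrency is therefore at most $m+1$.

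**The adversary.** Fix an epoch and condition on the history before it. Draw $\sigma$ as in Lemma 5, and draw independent fair coins $c_1,\dots,c_n$. We maintain the following invariant: at the start of stage $j$, the activations so far and the messages just sent by the current root are functions of $c_1,\dots,c_{j-1}$ alone. It holds for $j=1$.

Fix $c_1,\dots,c_{j-1}$, and let $x_i$ denote the gradient to be given to source $i$. Applying Lemma 8 level by level gives three facts.

1. The predictions of the $m$ sources are determined. They depend on neither $\sigma$ nor $x$.
2. The message from $v_A$ to $v'_A$ in round $m+1$ of the stage is $M_A(x_A)$ for a fixed function $M_A$. This function does not depend on $\sigma$ or on the exit, which has not yet been announced.
3. What the exit for $\mathcal A$ knows when it is activated is a function of $\mathcal A$ and $(M_A(x_A))_{A\in\mathcal A}$.

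Apply Lemma 5 to these maps to obtain $\mathcal A$ and $(x^\sigma)$, and let $\bar x=\mathbb E_\sigma x^\sigma$. We center the inputs as HHE do for a colliding pair of gradients. If $c_j$ is heads, the adversary plays $x=x^\sigma$. Otherwise it plays $x=-\bar x$. In both cases it activates the exit for $\mathcal A$.

For either value of $c_j$, the messages in fact 3 do not depend on $\sigma$, so the invariant is preserved. Since $\sigma$ has mean zero and is independent of the coins,
$$\mathbb E[x\mid c_1,\dots,c_{j-1}]=0,\qquad\mathbb E\Big[\Big\langle\sigma,\sum_ix_i\Big\rangle\,\Big|\,c_1,\dots,c_{j-1}\Big]\ge\frac\alpha2.$$

**The regret.** Fact 1 and the first identity give $\mathbb E\sum_t\langle g_t,w_t\rangle=0$. Lemma 9 applies to the hidden directions and gradient sums of the epochs, with $\beta=n\alpha/2$. Since $J\ge T/(4n(m+3))$ and $n\ge D/(2(m+3))$,
$$\mathbb E\Big[\sum_t\langle g_t,w_t\rangle+\Big\|\sum_tg_t\Big\|\Big]\ge\frac{n\alpha\sqrt J}9\ge\frac{\alpha}{26(m+3)}\sqrt{DT}.$$
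The bracket is the regret against the best unit vector, so some realization of the schedule and gradients has at least this regret. Substituting $\alpha=m/20$ with $m\ge1200$ proves part 1. Substituting $\alpha=2/5$ with $m\ge128$ proves part 2. ∎
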